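# Functional Mixed Effects Models: An Elementary Proof of Weak Convergence under Nondegeneracy and Mean-Square Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the theorem of Zhu, Chen, Luo, Yuan and Wang (2019) on the bias, covariance and weak convergence of the covariance-weighted local linear estimator in a functional mixed effects model (FMEM). The proof covers estimated weights and both fixed and random grids. It rests on a Bernstein bound for finitely many sums and a geometric series, and uses no empirical process theory. Three points in the original statement are made precise. The matrices inverted by the procedure are assumed uniformly nonsingular. Moments of the estimator, which need not exist, are computed with the weights held fixed, or conditionally on events of probability tending to one. For weak convergence, the Lipschitz condition on the random effects must also hold in mean square; an example shows that the pathwise condition alone is insufficient. The original upper restriction on the number of grid points is removed.

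**Key words and phrases:** Estimated weights; functional response; local linear smoothing; Neumann series; weak convergence.

## 1. Introduction

Longitudinal imaging studies record a curve at each of a few visits of each of $n$ subjects. The curves are observed with noise on a common grid of $M$ points. Zhu et al. (2019) describe such data by an FMEM. They estimate its coefficient function by an unweighted local linear fit, estimate the covariance from the residuals, and then refit with weights. Their main result, Theorem 1, gives the bias, covariance and Gaussian limit of the refined estimator. It underlies their global test and confidence bands.

A proof faces three difficulties: (i) tightness of the contribution of the random effects, (ii) uniform control of the smoothed noise, and (iii) dependence between the estimated weights and the errors that they multiply. The third is delicate because the pilot bandwidths may decrease arbitrarily slowly, so that the weights have no guaranteed rate of convergence.

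The first two difficulties have been treated in simpler models. Degras (2011) uses entropy calculations to obtain a functional limit for a local linear mean estimator. Zhu et al. (2012), the closest predecessor, treat unweighted varying coefficient estimators by empirical process methods under a Donsker assumption. Berger et al. (2024) treat linear smoothers with nonrandom weights, using Dudley's entropy bound and a functional central limit theorem. We borrow from these papers the decomposition into bias, smooth process and noise. For a finite-dimensional coefficient, the third difficulty is classical (Fuller and Battese, 1973; Mandy and Martins-Filho, 1994). The proofs of Zhu et al. (2019) are in a supplement with thirteen lemmas shared among their theorems. We have not had access to that supplement and use none of its results.

We handle (i) by a second moment bound on a derivative, and (ii) by one maximal inequality for finitely many sums. For (iii), we expand the estimated inverse covariance in a Neumann series. Each term is a data-dependent scalar times a sum of independent vectors, and the bounds for (i) and (ii) already control these sums. No chaining, symmetrization or Donsker theorem is needed. The only limit theorem imported is Lyapunov's.

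The result holds under the original assumptions together with uniform nonsingularity, (B.1), and, for weak convergence, the mean-square form (B.2) of the Lipschitz condition. Moments are understood as in Section 3.2. Some qualification is unavoidable: read literally, the original statement involves expectations that may be undefined, and Section 4 gives a counterexample to its weak convergence assertion. The complete proof is in the Appendix.

## 2. FMEM: Functional Mixed Effects Model

### 2.1 Model Setup

Subject $i$ has $T_i$ visits and covariate matrices $X_i$ and $Z_i$, of sizes $p_x\times T_i$ and $p_z\times T_i$. On the grid $\mathcal S_0=\{s_1,\dots,s_M\}\subset[0,1]$ we observe

$$y_i(s_m)=X_i^T\beta(s_m)+r_{im},\qquad r_{im}=\eta_i(s_m)+\varepsilon_{im},\qquad \eta_i(s)=Z_i^Tb_i(s)+e_{i,G}(s),\tag{2.1}$$

where $e_{i,G}=(e_{ij,G})_{j\le T_i}$ and $\varepsilon_{im}=(e_{ij,L}(s_m))_{j\le T_i}$. Each of the families $\{b_i\}$, $\{e_{ij,G}\}$ and $\{e_{ij,L}\}$ consists of independent copies of a centered process. The values of $e_{ij,L}$ at distinct points are independent. The three families, the grid and the covariates are mutually independent. The pairs $(X_i,Z_i)$ are independent but need not be identically distributed.

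Let $\Sigma_b$, $\Sigma_{e,G}$ and $\Sigma_{e,L}$ be the three covariance functions. Identify a pair $\theta=(B,\sigma)$, where $B$ is a $p_z\times p_z$ matrix, with a vector in $\mathbb R^d$, $d=p_z^2+1$. Define a linear map and its adjoint by

$$V_i(\theta)=Z_i^TBZ_i+\sigma I,\qquad V_i^*(A)=(Z_iAZ_i^T,\operatorname{tr}A).$$

Put $\theta(s,t)=(\Sigma_b(s,t),\Sigma_{e,G}(s,t))$. Given the grid and covariates, $\operatorname{cov}(\eta_i(s),\eta_i(t))=V_i(\theta(s,t))$ and

$$\operatorname{cov}(r_{ik},r_{il})=V_i(\theta_{kl}),\qquad \theta_{kl}=\theta(s_k,s_l)+(0,\Sigma_{e,L}(s_k,s_k))\,1(k=l).\tag{2.2}$$

### 2.2 Estimation Procedure

Write $\mathbb P_na_i=n^{-1}\sum_ia_i$, and let $|\cdot|$ denote the Euclidean or operator norm. For a kernel $K$ and a bandwidth $h$, set $N=Mh$ and

$$g_m(s)=\Big(1,\frac{s_m-s}{h}\Big)^T,\qquad \kappa_m(s)=\frac1NK\Big(\frac{s_m-s}{h}\Big)g_m(s),\qquad \Gamma(s)=\sum_m\kappa_m(s)g_m(s)^T.$$

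In this notation the procedure of Zhu et al. (2019) is as follows.

**Step (I).** With $h=h_1$ and $w_k(s)=(1,0)\Gamma(s)^{-1}\kappa_k(s)$, compute

$$\hat\beta(s)=(\mathbb P_nX_iX_i^T)^{-1}\sum_kw_k(s)\,\mathbb P_nX_iy_i(s_k),\qquad \hat r_{ik}=y_i(s_k)-X_i^T\hat\beta(s_k).$$

**Step (II).** Fit (2.2) by least squares, which gives

$$\hat\theta_{kl}=(\mathbb P_nV_i^*V_i)^{-1}\,\mathbb P_nV_i^*(\hat r_{ik}\hat r_{il}^T).$$

Each component of the smoothed estimate $\hat\theta_m$ is the corresponding component of a convex combination $\sum_{k,l}\pi_{kl}(s_m)\hat\theta_{kl}$. For the $B$ component, $\pi_{kl}(s)$ is proportional to $K((s_k-s)/h_2)K((s_l-s)/h_2)$. For the $\sigma$ component, $h_3$ replaces $h_2$ and the terms $k=l$ are omitted.

**Step (III).** With $h=h_\beta$ and $\Pi=(1,0)\otimes I_{p_x}$, put

$$\hat W_{im}=V_i(\hat\theta_m)^{-1},\qquad \hat Q_m=\mathbb P_nX_i\hat W_{im}X_i^T,\qquad \hat H(s)=\sum_m\kappa_m(s)g_m(s)^T\otimes\hat Q_m.$$

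The refined estimator is

$$\tilde\beta(s)=\sum_mL_m(s)\,\mathbb P_nX_i\hat W_{im}y_i(s_m),\qquad L_m(s)=\Pi\hat H(s)^{-1}\{\kappa_m(s)\otimes I_{p_x}\}.\tag{2.3}$$

From now on $h=h_\beta$ unless stated otherwise.

## 3. Theoretical Results

### 3.1 Assumptions

We keep the original numbering. The letters $c$ and $C$ denote positive constants independent of $n$ and $M$.

**(A.1)** The grid points are independent with a density $f$ that is continuous and positive on $[0,1]$.

**(A.1b)** Alternatively, $\int_0^{s_m}f=m/M$ for such a density.

**(A.2)** $|X_i|+|Z_i|\le C$ almost surely.

**(A.3)** $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

**(A.4)** $\beta$ is twice continuously differentiable.

**(A.5)** Almost every path of $b_i$ and of $e_{ij,G}$ is Lipschitz.

**(A.6)** $T_i\le C$. The bandwidths $h_1,h_2,h_3,h_\beta$ are nonrandom, and each satisfies $h\to0$, $Mh\to\infty$ and $n^ah\to\infty$ for some $a>0$.

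**(A.7)–(A.8)** For some $q>2$, the variables $\sup_s|e_{ij,G}(s)|$, $\max_m|e_{ij,L}(s_m)|$ and $\sup_s|b_i(s)|$ have $2q$-th moments at most $C$.

Define the mean-square modulus $\omega$ by

$$\omega(x)^2=\sup_{|s-t|\le x}E\{|b_1(s)-b_1(t)|^2+|e_{11,G}(s)-e_{11,G}(t)|^2\}.$$

By dominated convergence, $\omega(x)\to0$ as $x\to0$. We make two further conditions explicit.

**(B.1)** The eigenvalues of $V_i(\theta(s,s))$, $\mathbb P_nE(X_iX_i^T)$ and $\mathbb P_nE(V_i^*V_i)$ are at least $c$, for all $i$, all $s$ and large $n$. With probability tending to one, at every grid point the matrix $\Gamma$ of Step (I) has condition number at most $C$ and the normalizing sums of Step (II) are positive.

**(B.2)** $\omega(x)\le Cx$.

**Remark 1:** The original paper inverts these matrices without stating rank conditions, and (B.1) asks that the inversions be uniform. The bound on $V_i$ holds whenever $\Sigma_{e,G}(s,s)>0$ on $[0,1]$. By Lemma 2, the second sentence of (B.1) is automatic under (A.1b), and under (A.1) if $\log M=o(Mh_j)$ for $j=1,2,3$. On a random grid, (A.6) alone permits windows containing a single point, where Step (I) is undefined. The original integrability assumption (A.9) follows from the conditions above.

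**Remark 2:** Condition (B.2) holds if the Lipschitz constants in (A.5) are bounded or square integrable. It also holds if the covariance functions are twice continuously differentiable. It is used only for weak convergence.

### 3.2 Asymptotics of Estimation Procedure

Let $u_2=\int v^2K(v)\,dv$, $W_i(s)=V_i(\theta(s,s))^{-1}$, and

$$Q_n(s,t)=\mathbb P_nE\{X_iW_i(s)V_i(\theta(s,t))W_i(t)X_i^T\},\qquad Q_n(s)=Q_n(s,s)=\mathbb P_nE\{X_iW_i(s)X_i^T\}.$$

The estimator can be undefined with positive probability for every $n$, for example when a binary covariate is constant in the sample. Its moments therefore require a convention, and we treat two. The first, customary for weighted least squares, holds the coefficients of the responses in (2.3) fixed:

$$\begin{aligned}E^\circ\tilde\beta(s)&=\sum_mL_m(s)\hat Q_m\beta(s_m),\\ \operatorname{var}^\circ\tilde\beta(s)&=\frac1n\sum_{k,l}L_k(s)\,\mathbb P_n\{X_i\hat W_{ik}V_i(\theta_{kl})\hat W_{il}^TX_i^T\}\,L_l(s)^T.\end{aligned}\tag{3.1}$$

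For known weights, these are the exact moments given the grid and covariates. The second convention takes true moments given the grid, after excluding an event of vanishing probability.

**Theorem 1.** *Assume (A.1) or (A.1b), (A.2)–(A.8) and (B.1).*

*(i) For each $s\in(0,1)$,*

$$E^\circ\tilde\beta(s)-\beta(s)=\tfrac12u_2h^2\ddot\beta(s)+o_p(h^2),\qquad \operatorname{var}^\circ\tilde\beta(s)=n^{-1}\{Q_n(s)^{-1}+o_p(1)\}.$$

*(ii) Suppose also that (B.2) holds, that $\log M=o(Mh)$, and that $Q^*(s,t)=\lim_nQ_n(s,t)$ exists for all $s,t$. Then $\sqrt n(\tilde\beta-E^\circ\tilde\beta)$ converges weakly in $C([0,1];\mathbb R^{p_x})$ to a centered Gaussian process with covariance*

$$R(s,t)=Q^*(s,s)^{-1}Q^*(s,t)Q^*(t,t)^{-1}.$$

*(iii) In either setting there are events $\Omega_n$, with $P(\Omega_n)\to1$, such that*

$$E\{\tilde\beta(s)\mid\mathcal S_0,\Omega_n\}=E^\circ\tilde\beta(s)+o_p(n^{-1/2}),\qquad \operatorname{var}\{\tilde\beta(s)\mid\mathcal S_0,\Omega_n\}=n^{-1}\{Q_n(s)^{-1}+o_p(1)\}.$$

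*Any smaller events of probability tending to one serve equally well. In setting (ii) the remainders are uniform in $s$, so (ii) also holds with this conditional mean as the centering.*

Parts (i) and (ii) are the conclusions of Theorem 1 of Zhu et al. (2019). Their additional hypothesis on a sequence $\gamma_n$, which forces $\log M=o(n^{1/2})$, is not needed. No undersmoothing is required.

Part (iii) shows that the covariance and the limit law are the same under both conventions. Under the second, the bias has the additional remainder $o_p(n^{-1/2})$. This is absorbed in $o_p(h^2)$ when $nh^4$ stays away from zero; we do not claim that it is absorbed otherwise.

## 4. An Example on the Smoothness Assumption

We show that (B.2) cannot simply be deleted. The construction is of the type used against the central limit theorem in $C[0,1]$ by Strassen and Dudley (1969) and Hahn (1977).

Take $T_i=2$, $X_i=Z_i=(1,1)$, $\beta=0$, no measurement error, an equispaced grid with $M=n$, and all bandwidths equal to $n^{-1/2}$. Let each $e_{ij,G}$ be a random sign, constant in $s$. Choose tent functions $\phi_{jl}$ of height one with disjoint supports, for $j\ge1$ and $l\le\lceil\exp(4^j)\rceil$. To generate $b_i$, select $j$ with probability $2^{-j}$ and form $\sum_l\pm\phi_{jl}$ with independent signs. Every path is piecewise linear and bounded by one. All the original hypotheses hold, with $q=3$ and $\gamma_n=n^{1/3}$, and so does (B.1).

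Here $X_iW_i(s)=(1,1)/\{2\Sigma_b(s,s)+1\}$, so $R(s,t)=\Sigma_b(s,t)+1/2$. At the peaks of the tents, a Gaussian process with this covariance has the joint law of $2^{-1/2}G_0+2^{-j/2}G_{jl}$, where the $G$'s are independent standard normal variables. Since $P(\max_lG_{jl}\ge2^j)\to1$ as $j\to\infty$, the process is almost surely unbounded. It cannot be a weak limit in the supremum norm, whatever the centering.

## Appendix

We treat both settings at once. In the *local case*, $\mathcal I$ is one point of $(0,1)$. In the *global case*, $\mathcal I=[0,1]$ and $\log M=o(N)$. In both cases, since $1/h\le M$ eventually, $\mathcal I$ has a finite $h^3$-net $\mathcal I_0$ with $\log(3|\mathcal I_0|)=o(N)$. All statements are for large $n$, and Lemma 1 is applied to vectors one coordinate at a time.

### Two Standard Lemmas

The first lemma is a form of Bernstein's maximal inequality; compare van der Vaart and Wellner (1996, Section 2.2). The second is the usual design calculation for local linear smoothing (Fan and Gijbels, 1996).

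**Lemma 1.** *Let each of $S_1,\dots,S_J$ be a sum of independent centered variables, with $\operatorname{var}S_j\le v$. Suppose that all summands are at most $\tau$ in absolute value on an event $\mathcal A$. Then, with $\ell=\log(3J)$,*

$$E(\max_j|S_j|1_{\mathcal A})\le2\sqrt{v\ell}+\tau\ell.$$

*Proof.* For all real $x$, $e^x1(|x|\le1)\le1+x+x^2$. Independence gives $E(e^{\pm tS_j}1_{\mathcal A})\le e^{t^2v}$ for $0<t\le1/\tau$. By Jensen's inequality,

$$\exp\{tE(\max_j|S_j|1_{\mathcal A})\}\le1+2Je^{t^2v}\le3Je^{t^2v}.$$

Take logarithms and put $1/t=\tau+\sqrt{v/\ell}$. ∎

**Lemma 2.** *With probability tending to one, for all $s\in\mathcal I$,*

$$cI\le\Gamma(s)\le CI,\qquad \#\{m:|s_m-s|\le2h\}\le CN.$$

*In the local case, $\Gamma(s)\to f(s)\operatorname{diag}(1,u_2)$ in probability. Under (A.1b), the condition $\log M=o(N)$ is unnecessary.*

*Proof.* Extend $f$ by zero. For a Lipschitz function $\phi$ of compact support, let

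$$\Phi(s)=N^{-1}\sum_m\phi((s_m-s)/h)-\int\phi(v)f(s+hv)\,dv.$$

Under (A.1b), the empirical distribution function of the grid is within $1/M$ of that of $f$, so integration by parts gives $|\Phi|\le C/N$. Under (A.1), Lemma 1 with $v=\tau=C/N$ gives $\max_{\mathcal I_0}|\Phi|=o_p(1)$. This extends to $\mathcal I$ because $\Phi$ has Lipschitz constant $C/h^2$.

Apply this to $\phi(v)=v^jK(v)$, $j=0,1,2$, and to some $\phi\ge1_{[-2,2]}$. For the lower bound, $f(s+hv)\ge c$ on at least one of the intervals $[-1,0]$ and $[0,1]$, and the integral of $(1,v)^T(1,v)K(v)$ over either is positive definite. ∎

The lemma applies equally to a pilot bandwidth. It then also bounds from below the normalizing sum of Step (II), which after division by $N^2$ is $\Gamma_{11}(s)^2+O(1/N)$.

**Conditioning on the grid.** Fix $\epsilon>0$. By Lemma 2, (B.1) and Markov's inequality, we may discard grids of total probability at most $\epsilon$ so that the following hold uniformly over the remaining grids: the conclusions of Lemma 2 at its finitely many uses, the grid conditions in (B.1), and (A.7) given the grid. An $o_p$ bound proved along every sequence of remaining grids, for every $\epsilon$, holds unconditionally. We therefore treat the grid as nonrandom when proving such bounds.

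Put

$$F_i=1+\sup_s|\eta_i(s)|+\max_m|\varepsilon_{im}|,\qquad \mathcal A=\{\max_iF_i\le n^{1/4}\}.$$

Then $EF_i^{2q}\le C$ and $P(\mathcal A^c)\le Cn^{1-q/2}\to0$. By the Cauchy–Schwarz inequality, $\theta(s,t)$ has modulus of continuity $C\omega$ in each argument. Hence the $W_i$ are uniformly bounded with modulus $C\omega$. Also, $cI\le Q_n(s)\le CI$.

### Smoothed Sums

For an array $a=(a_m)$, define

$$\|a\|_*=\sup_{s\in\mathcal I}N^{-1}\sum_{|s_m-s|\le h}|a_m|.$$

**Lemma 3.** *In the global case assume (B.2). Let $A_i(s)$ be $p_x\times T_i$ matrices determined by $(X_i,Z_i)$, with $|A_i(s)|\le1$ and $|A_i(s)-A_i(t)|\le\omega(|s-t|)$. Put*

$$U(s)=n^{-1/2}\sum_iA_i(s)\eta_i(s),\qquad \xi_m=n^{-1/2}\sum_iA_i(s_m)r_{im}.$$

*Then $U$ is tight in $C(\mathcal I;\mathbb R^{p_x})$, and*

$$E(\|\xi\|_*1_{\mathcal A})\le C,\qquad \sup_{s\in\mathcal I}\Big|\sum_m\kappa_m(s)\otimes\{\xi_m-U(s)\}\Big|=o_p(1).$$

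*The first bound is uniform over the choice of the $A_i$.*

*Proof.* Write $\xi_m=U(s_m)+\nu_m$, where $\nu_m=n^{-1/2}\sum_iA_i(s_m)\varepsilon_{im}$.

*The smooth part.* Independence gives $E|U(s)|^2\le C$ and $E|U(s)-U(t)|^2\le C\omega(|s-t|)^2$. In the global case the paths of $U$ are Lipschitz, and Fatou's lemma applied to difference quotients gives $E\int_0^1|\dot U|^2\le C$. Since

$$|U(s)-U(t)|^2\le|s-t|\int_0^1|\dot U|^2,$$

the Arzelà–Ascoli theorem gives tightness. In both cases these bounds yield

$$E\sup_{\mathcal I}|U|\le C,\qquad E\sup_{s\in\mathcal I}N^{-1}\sum_{|s_m-s|\le h}|U(s_m)-U(s)|\le C\{\omega(h)+\sqrt h\}.$$

As $|\kappa_m|\le C/N$, this settles the contribution of $U$ to both assertions.

*The noise.* Consider $J$ nonrandom vectors $(a_m)$, each with at most $CN$ nonzero entries, all bounded by $C/N$. Given the covariates, $\sum_ma_m\nu_m$ is a sum over $(i,m)$ of independent centered terms. Its variance is at most $C/N$, and on $\mathcal A$ its terms are bounded by $C/N$. Lemma 1 gives

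$$E\Big(\max_a\Big|\sum_ma_m\nu_m\Big|1_{\mathcal A}\Big)\le C\big(\sqrt{\ell/N}+\ell/N\big),\qquad \ell=\log(3J).\tag{P.1}$$

We use this twice. First take all vectors with entries $\pm1/N$ on a window $\{m:|s_m-t|\le2h\}$, $t\in\mathcal I_0$, and zero elsewhere. Then $J\le|\mathcal I_0|2^{CN}$ and $\ell\le CN$, so $E(\|\nu\|_*1_{\mathcal A})\le C$.

Next take the two coordinates of $(\kappa_m(t))_m$, for $t\in\mathcal I_0$. Then $\ell=o(N)$, so $\max_{t\in\mathcal I_0}|\sum_m\kappa_m(t)\otimes\nu_m|=o_p(1)$. Since $|\kappa_m(s)-\kappa_m(t)|\le C|s-t|/(Nh)$, passing from $\mathcal I_0$ to $\mathcal I$ costs at most $Ch^2\|\nu\|_*=o_p(1)$. ∎

### The Estimated Covariance

**Lemma 4.** *There are vectors $\bar\theta_m$, depending only on the grid, such that*

$$\max_m|\bar\theta_m-\theta(s_m,s_m)|\to0,\qquad \max_m|\hat\theta_m-\bar\theta_m|=o_p(1),\qquad \frac1M\sum_m|\hat\theta_m-\bar\theta_m|=O_p(n^{-1/2}).$$

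*Proof.* Call an array $(a_m)$ *small* if $\max_m|a_m|=o_p(1)$ and $\sum_m\lambda_m|a_m|=O_p(n^{-1/2})$ for every nonrandom sequence of probability vectors $\lambda$. Smallness is preserved by addition, by multiplication by uniformly $O_p(1)$ factors, and by nonrandom convex averaging of entries.

We have $\sum_lw_l(s_k)=1$, and (B.1) gives $\sum_l|w_l(s_k)|\le\sqrt2\,|\Gamma(s_k)^{-1}|\,\Gamma_{11}(s_k)\le C$. Hence $d_k=\sum_lw_l(s_k)\beta(s_l)-\beta(s_k)$ is uniformly $O(h_1)$. Put $r'_{ik}=r_{ik}-X_i^Td_k$. For either system of weights $\pi$, define

$$Y_{im}=X_i\sum_kw_k(s_m)r_{ik},\qquad Y'_{im}=\sum_{k,l}\pi_{kl}(s_m)V_i^*(r'_{ik}r_{il}'^T).$$

Both are bounded by $CF_i^2$, and $EY_{im}=0$.

We claim that $\mathbb P_nY_{im}$ and $\mathbb P_n(Y'_{im}-EY'_{im})$ are small. Their variances are at most $C/n$, which gives the bound on averages. Lemma 1, with $\tau=Cn^{-1/2}$, shows that the maximum over any set of at most $n^{a+1}+1$ indices is $O_p(n^{-1/2}\log n)$. This proves the claim when $M\le n^{a+1}$.

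When $M>n^{a+1}$, (A.6) gives $Mh_j\ge M^{1/(a+1)}$, so Lemma 2 holds on $[0,1]$ for each pilot bandwidth. The weight vectors $w(s)$ and $\pi(s)$ are then Lipschitz in the $\ell^1$ norm, with constants $C/h_j\le Cn^a$. Retain one grid point from each occupied cell of a partition of mesh $n^{-a-1}$. This changes the maximum by at most $Cn^{-1}\mathbb P_n(F_i^2+EF_i^2)=o_p(1)$, and the claim follows.

Now $\hat r_{ik}=r'_{ik}-X_i^T\zeta_k$, where $\zeta_k=(\mathbb P_nX_iX_i^T)^{-1}\mathbb P_nY_{ik}$ is small. When $\max_k|\zeta_k|\le1$,

$$|\hat r_{ik}\hat r_{il}^T-r'_{ik}r_{il}'^T|\le CF_i(|\zeta_k|+|\zeta_l|).$$

Moreover, $\mathbb P_nV_i^*V_i$ is within $O_p(n^{-1/2})$ of its expectation. Therefore $\sum_{k,l}\pi_{kl}(s_m)\hat\theta_{kl}$ differs by a small array from

$$\{\mathbb P_nE(V_i^*V_i)\}^{-1}\mathbb P_nEY'_{im}=\sum_{k,l}\pi_{kl}(s_m)\theta_{kl}+O(h_1),$$

where the equality follows from (2.2). Define each component of $\bar\theta_m$ by the left side, with the appropriate $\pi$. The noise variance enters only the $\sigma$ component of $\theta_{kk}$, which receives weight zero. Uniform continuity of $\theta(\cdot,\cdot)$ completes the proof. ∎

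### Proof of Theorem 1

All remainders below are uniform in $s\in\mathcal I$.

**Step 1: The normal equations.** Let $\delta_m=\hat\theta_m-\theta(s_m,s_m)$. By Lemma 4, $\delta=\max_m|\delta_m|=o_p(1)$, so $\hat W_{im}=W_i(s_m)+o_p(1)$ uniformly in $i$ and $m$. The functions $X_iW_i(\cdot)X_i^T$ are bounded and equicontinuous. Chebyshev's inequality at finitely many points therefore shows that their average is $Q_n+o_p(1)$ uniformly.

Thus $\hat Q_m=Q_n(s)+o_p(1)$ for $|s_m-s|\le h$. By Lemma 2, $\hat H(s)$ is invertible on $\mathcal I$ with probability tending to one. Since $\sum_m\kappa_m=\Gamma(1,0)^T$,

$$\hat H^{-1}=\Gamma^{-1}\otimes Q_n^{-1}+o_p(1),\qquad \max_m|L_m|=O_p(1/N),\qquad \sum_mL_m=Q_n^{-1}+o_p(1).\tag{P.2}$$

The identity $\sum_mL_m\hat Q_m(g_m^T\otimes I)=\Pi$ says that the fit reproduces affine functions. With $\Delta_m(s)=\beta(s_m)-\beta(s)-\dot\beta(s)(s_m-s)$, we obtain

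$$\hat D:=E^\circ\tilde\beta-\beta=\Pi\hat H^{-1}\sum_m\kappa_m\otimes\hat Q_m\Delta_m,\tag{P.3}$$

$$\sqrt n(\tilde\beta-E^\circ\tilde\beta)=\sum_mL_m\hat\xi_m,\qquad \hat\xi_m=n^{-1/2}\sum_iX_i\hat W_{im}r_{im}.\tag{P.4}$$

**Step 2: Proof of (i).** Insert (P.2) and $\Delta_m=\frac12\ddot\beta(s)(s_m-s)^2+o(h^2)$ into (P.3):

$$\hat D(s)=\tfrac12h^2\ddot\beta(s)\,(1,0)\Gamma(s)^{-1}\sum_m\kappa_m(s)\Big(\frac{s_m-s}{h}\Big)^2+o_p(h^2).$$

The last sum is bounded and has first coordinate $\Gamma_{22}(s)\to f(s)u_2$, while $(1,0)\Gamma(s)^{-1}\to(1/f(s),0)$. This gives the bias.

In the variance formula (3.1), the middle factor is $Q_n(s)+o_p(1)$ for $k\ne l$ in the window, and $O_p(1)$ for $k=l$. The diagonal terms contribute $O_p(1/N)$, so (P.2) gives the covariance.

**Step 3: Removing the estimated weights.** Let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis of $\mathbb R^d$. For a word $\alpha=(\alpha_1,\dots,\alpha_k)\in\{1,\dots,d\}^k$ of length $|\alpha|=k\ge0$, put

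$$\delta_m^\alpha=\prod_{j=1}^k\delta_{m,\alpha_j},\qquad A_i^\alpha=(-1)^kX_iW_iV_i(\mathsf e_{\alpha_1})W_i\cdots V_i(\mathsf e_{\alpha_k})W_i.$$

In particular, $A_i^\emptyset=X_iW_i$. The function $A_i^\alpha$ is bounded by $C^{k+1}$ and has modulus $(k+1)C^{k+1}\omega$. Choose $C_0\ge\sup_{i,j,s}|W_i(s)V_i(\mathsf e_j)|$ so large that every $A_i^\alpha/C_0^{k+1}$ satisfies the hypotheses of Lemma 3, and put $\delta_0=1/(2dC_0)$.

When $\delta\le\delta_0$, the Neumann series $\hat W_{im}=\sum_{k\ge0}\{-W_i(s_m)V_i(\delta_m)\}^kW_i(s_m)$ converges. Because $\delta_m$ does not depend on $i$,

$$\hat\xi_m=\sum_\alpha\delta_m^\alpha\,\xi_m^\alpha,\qquad \xi_m^\alpha=n^{-1/2}\sum_iA_i^\alpha(s_m)r_{im}.$$

No estimated quantity appears in $\xi^\alpha$. By Lemma 3, the variable $\Xi=\sum_\alpha\delta_0^{|\alpha|}\|\xi^\alpha\|_*$ satisfies

$$E(\Xi1_{\mathcal A})\le C\sum_{k\ge0}d^k\delta_0^kC_0^{k+1}=2CC_0.$$

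Hence $\|\hat\xi-\xi^\emptyset\|_*\le(\delta/\delta_0)\,\Xi=o_p(1)$. Combining this with (P.2), (P.4) and Lemma 3 for $A_i^\emptyset$ gives

$$\sqrt n\{\tilde\beta(s)-E^\circ\tilde\beta(s)\}=Q_n(s)^{-1}U_n(s)+o_p(1),\qquad U_n(s)=n^{-1/2}\sum_iX_iW_i(s)\eta_i(s).\tag{P.5}$$

**Step 4: Proof of (ii).** The process $U_n$ does not involve the grid and is tight by Lemma 3. Its summands are independent and centered, with bounded fourth moments, and its covariance is $Q_n(s,t)\to Q^*(s,t)$. Lyapunov's theorem gives the Gaussian finite-dimensional limits. The functions $Q_n(s)$ are equicontinuous and uniformly positive definite, so $Q_n(s)^{-1}\to Q^*(s,s)^{-1}$ uniformly. Now (ii) follows from (P.5).

**Step 5: Proof of (iii).** Let $\bar Q_m=\mathbb P_nE\{X_iV_i(\bar\theta_m)^{-1}X_i^T\}$. The difference $\hat Q_m-\bar Q_m$ is $O(|\hat\theta_m-\bar\theta_m|)$ plus an average of bounded independent centered matrices. By Lemma 4, $M^{-1}\sum_m|\hat Q_m-\bar Q_m|=O_p(n^{-1/2})$.

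Define $\bar H$ and $\bar D$ by replacing $\hat Q_m$ with $\bar Q_m$ in $\hat H$ and (P.3). They depend only on the grid, and $\bar H^{-1}$ is bounded as in Step 1. Since $|\Delta_m|\le Ch^2$ on the window,

$$|\hat D-\bar D|\le O_p(h^2)\,N^{-1}\sum_m|\hat Q_m-\bar Q_m|=O_p(hn^{-1/2}).\tag{P.6}$$

Now let the grid be random again, setting $\bar D=0$ wherever it is undefined. By (P.5) and (P.6),

$$\sqrt n(\tilde\beta-\beta-\bar D)=Q_n^{-1}U_n+\rho_n,\qquad \sup_{\mathcal I}|\rho_n|=o_p(1).$$

Choose constants $\epsilon_n\to0$ so slowly that, with probability tending to one, $\tilde\beta$ is defined on $\mathcal I$ and $\sup_{\mathcal I}|\rho_n|\le\epsilon_n$. Let $\Omega_n$ be this event, or any smaller event of probability tending to one.

The vector $Q_n(s)^{-1}U_n(s)$ is independent of the grid. It has mean zero, covariance $Q_n(s)^{-1}$ and uniformly bounded fourth moments. Since $P(\Omega_n^c\mid\mathcal S_0)=o_p(1)$, the Cauchy–Schwarz inequality shows that conditioning on $(\mathcal S_0,\Omega_n)$ changes its first two moments by $o_p(1)$, uniformly in $s$. Therefore

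$$E(\tilde\beta\mid\mathcal S_0,\Omega_n)=\beta+\bar D+o_p(n^{-1/2}),\qquad n\operatorname{var}(\tilde\beta\mid\mathcal S_0,\Omega_n)=Q_n^{-1}+o_p(1).$$

Together with (P.6), this proves (iii). ∎
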